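# A Nearest-Point Proof of the Aubin Criterion for Metric Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Aubin criterion of Dontchev, Quincampoix and Zlateva. For a mapping with locally closed graph between Banach spaces, the criterion bounds the regularity modulus in terms of graphical derivatives. The bound is exact when the domain space is finite dimensional, and the derivatives may be convexified when both spaces are. We obtain the plain and the convexified bound from one inequality for almost nearest points of the graph. The implicit mapping theorem of the same authors follows as an application.

*Keywords:* Metric regularity, graphical derivative, convexified derivative, distance function, Ekeland's principle

*2020 Mathematics Subject Classification:* 49J53, 90C31

## 1. Introduction

The subject of this note is the derivative test for metric regularity of a set-valued mapping $F:X\rightrightarrows Y$ between Banach spaces. We write $\operatorname{gph}F=\{(x,y)\mid y\in F(x)\}$ and $F^{-1}(y)=\{x\mid y\in F(x)\}$. The symbol $\mathbb B_r(z)$ stands for the closed ball of radius $r$ about $z$, and $d(z,A)$ for the distance from $z$ to $A$. An infimum over the empty set is $\infty$.

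**Definition 1.1.** Let $(\bar x,\bar y)\in\operatorname{gph}F$. The *regularity modulus* $\operatorname{reg}F(\bar x|\bar y)$ is the infimum of all $\kappa>0$ for which $\bar x$ and $\bar y$ have open neighborhoods $U$ and $V$ with

$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }x\in U,\ y\in V. \tag{1}$$

When the modulus is finite, $F$ is called *metrically regular* at $\bar x$ for $\bar y$.

The tangent cone $T_C(p)$ to a set $C$ at $p\in C$ consists of the vectors $h$ such that $p+t_nh_n\in C$ for some $t_n\downarrow0$ and $h_n\to h$. The *graphical derivative* of $F$ at $(x,y)\in\operatorname{gph}F$ and its *convexification* are the mappings from $X$ to $Y$ given by

$$\operatorname{gph}DF(x|y)=T_{\operatorname{gph}F}(x,y),\qquad \operatorname{gph}D^{\star\star}F(x|y)=\operatorname{clco}T_{\operatorname{gph}F}(x,y),$$

where clco is the closed convex hull. If $H$ is either of them, the *inner norm* of its inverse is

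$$\|H^{-1}\|^-=\sup_{\|v\|\le1}\ \inf\{\|u\|\mid (u,v)\in\operatorname{gph}H\}.$$

Put

$$\alpha=\limsup_{\substack{(x,y)\to(\bar x,\bar y)\\(x,y)\in\operatorname{gph}F}}\|DF(x|y)^{-1}\|^-,\qquad \beta=\limsup_{\substack{(x,y)\to(\bar x,\bar y)\\(x,y)\in\operatorname{gph}F}}\|D^{\star\star}F(x|y)^{-1}\|^-.$$

As usual, $(x,y)=(\bar x,\bar y)$ is allowed in these upper limits. A set is *locally closed* at a point if its intersection with some closed ball of positive radius about that point is closed.

We prove the following result of Dontchev, Quincampoix and Zlateva [5, Theorem 1.2]. The norms are arbitrary, in finite dimensions as well.

**Theorem 1.2 (Aubin criterion).** *Let $X$ and $Y$ be Banach spaces, and let the graph of $F:X\rightrightarrows Y$ be locally closed at $(\bar x,\bar y)\in\operatorname{gph}F$. Then*

$$\operatorname{reg}F(\bar x|\bar y)\le\alpha, \tag{2}$$

*so $\alpha<\infty$ is sufficient for metric regularity at $\bar x$ for $\bar y$. If $\dim X<\infty$, then*

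$$\operatorname{reg}F(\bar x|\bar y)=\alpha, \tag{3}$$

*so this condition is also necessary. If $\dim X<\infty$ and $\dim Y<\infty$, then*

$$\operatorname{reg}F(\bar x|\bar y)=\beta. \tag{4}$$

Sufficient conditions of this type originate with Aubin [1]; see also [2, Theorem 5.4.3]. In [5], estimate (2) comes from an implicit mapping theorem, whose proof combines an openness lemma with a two-case argument. Later treatments of tangential estimates include those of Ioffe [9, Section 5.3] and Cibulka and Fabian [3], and the proof by Ivanov and Zlateva [10] of a related theorem of Frankowska [8]. These verify a general criterion for linear openness, which itself rests on Ekeland's principle. Metric regularity then follows from its equivalence with openness.

Formula (4) is proved in [5] by a separate and longer argument, inspired by work of Frankowska. One projects onto a tangent cone, projects a sequence of midpoints onto the graph, proves that the rescaled projections converge, and combines three optimality relations. Pang [12] uses the same argument for his generalization. Formula (4) can also be reached by polarity once the coderivative criterion [11] has been proved. For the relation between the derivative and coderivative criteria, see [4] and [6, Chapter 4].

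In the proof below, the bounds by $\alpha$ and by $\beta$ have the same source. Give $X\times Y$ the norm $\|u\|+c\|v\|$, where $c$ exceeds the relevant upper limit. At a point $(a,b)$ of the graph, a suitable vector in the graph of the derivative shortens the distance to $(x,y)$ by at least a fixed multiple of $\|y-b\|$. Minimizing that distance therefore drives $b$ to $y$, and we get

$$d(x,F^{-1}(y))=d((x,y),\operatorname{gph}F)$$

near $(\bar x,\bar y)$. This identity contains (1). For the convexified derivative in finite dimensions, we smooth the distance before minimizing it. The projection argument and the passage from openness to regularity both disappear, and no coderivative criterion is used.

Several ingredients are borrowed. Expressing regularity through the distance to the graph is Thibault's idea of *graph regularity*; see [9, Definition 2.4 and Proposition 2.5]. Testing an Ekeland point with a tangent vector aimed at $y$ is the classical device of [2] and [5]. The fact that a linear inequality passes from a cone to its closed convex hull also underlies both routes to (4) described above. Smoothing by convolution is standard, and the short necessity argument in Step 2 of Section 3 is that of [5]. What we add is the direct derivation of both bounds from one nearest-point problem.

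Section 2 establishes the distance formula, and Section 3 deduces Theorem 1.2. Section 4, which is not needed for the proof, contains the implicit mapping theorem and an example. Apart from elementary analysis, we use only the following form of Ekeland's principle [7].

**Theorem 1.3 (Ekeland).** *Let $f$ be a continuous real function, bounded below, on a nonempty complete metric space $(C,d)$. For every $\varepsilon>0$ there is $p\in C$ such that $f(p)\le\inf_Cf+\varepsilon$ and $p$ minimizes $f+\varepsilon\, d(\cdot,p)$ over $C$.*

## 2. A distance formula

Given $c>0$, we equip $Z=X\times Y$ with the norm

$$|(u,v)|=\|u\|+c\|v\|. \tag{5}$$

Balls and distances in $Z$ refer to this norm. Tangent cones do not depend on $c$.

**Theorem 2.1 (Distance formula).** *Let $X$ and $Y$ be Banach spaces, $F:X\rightrightarrows Y$, and $0<\lambda<c$. Let $z=(x,y)\in Z$ and $r>d(z,\operatorname{gph}F)$ be such that $C=\operatorname{gph}F\cap\mathbb B_r(z)$ is closed. Assume one of the following:*

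*(a) $\|DF(a|b)^{-1}\|^-<\lambda$ for all $(a,b)\in C$;*

*(b) $X$ and $Y$ are finite dimensional, and $\|D^{\star\star}F(a|b)^{-1}\|^-<\lambda$ for all $(a,b)\in C$.*

*Then*

$$d(x,F^{-1}(y))=d(z,\operatorname{gph}F)\le c\,d(y,F(x)). \tag{6}$$

**Proof.** We need a version of Fermat's rule.

**Lemma 2.2.** *Let a continuous convex function $g:Z\to\mathbb R$ attain its minimum over $C$ at $p$. Then $g(p)\le g(p+h)$ for all $h\in T_C(p)$. If $g$ is Fréchet differentiable at $p$, the same holds for all $h\in\operatorname{clco}T_C(p)$.*

**Proof of Lemma 2.2.** Let $p+t_nh_n\in C$ with $1\ge t_n\downarrow0$ and $h_n\to h$. Minimality and convexity give

$$0\le\frac{g(p+t_nh_n)-g(p)}{t_n}\le g(p+h_n)-g(p).$$

Letting $n\to\infty$ proves the first claim. In the differentiable case the middle term tends to $\nabla g(p)h$. Thus the continuous linear functional $\nabla g(p)$ is nonnegative on $T_C(p)$, and hence on $\operatorname{clco}T_C(p)$. For $h$ in the latter set, convexity gives $g(p+h)\ge g(p)+\nabla g(p)h\ge g(p)$. □

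We return to Theorem 2.1. Put

$$f(p)=|p-z|\quad(p\in Z),\qquad \rho=d(z,\operatorname{gph}F)=\inf_Cf.$$

The graph contains $\{x\}\times F(x)$ and $F^{-1}(y)\times\{y\}$, so $\rho\le c\,d(y,F(x))$ and $\rho\le d(x,F^{-1}(y))$. It remains to prove that $d(x,F^{-1}(y))\le\rho$.

Let $0<\varepsilon<r-\rho$, and consider any $p=(a,b)\in C$ with $f(p)\le\rho+\varepsilon$. This point is interior to $\mathbb B_r(z)$, so $T_C(p)=T_{\operatorname{gph}F}(p)$. By the hypothesis and positive homogeneity, there is a vector

$$h=(u,\,y-b)\quad\text{with}\quad\|u\|\le\lambda\|y-b\|$$

that lies in $T_C(p)$ in case (a), and in $\operatorname{clco}T_C(p)$ in case (b). Since $p+h=(a+u,y)$, we have

$$f(p+h)\le\|a-x\|+\lambda\|y-b\|,\qquad\text{whereas}\qquad f(p)=\|a-x\|+c\|y-b\|.$$

Subtraction gives the key inequality

$$(c-\lambda)\|y-b\|\le f(p)-f(p+h). \tag{7}$$

We now choose $p$ so that the right side is small.

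*Case (a).* Theorem 1.3 provides $p=(a,b)\in C$ with $f(p)\le\rho+\varepsilon$ that minimizes the convex function $g=f+\varepsilon|\cdot-p|$ over $C$. By Lemma 2.2, $f(p)\le f(p+h)+\varepsilon|h|$. Hence (7) gives

$$(c-\lambda)\|y-b\|\le\varepsilon|h|\le\varepsilon(c+\lambda)\|y-b\|.$$

For $\varepsilon<(c-\lambda)/(c+\lambda)$ this forces $b=y$. Then $a\in F^{-1}(y)$ and $\|a-x\|=f(p)\le\rho+\varepsilon$. Letting $\varepsilon\downarrow0$ yields $d(x,F^{-1}(y))\le\rho$.

*Case (b).* Let $g(q)=\int_Z f(q-w)\theta(w)\,dw$, where $\theta$ is a smooth probability density supported in $\mathbb B_{\varepsilon/2}(0)$. The function $g$ is smooth. Because $f$ is convex and 1-Lipschitz, $g$ is convex and differs from $f$ by at most $\varepsilon/2$ everywhere.

Let $p=(a,b)$ minimize $g$ over the compact set $C$. Then $f(p)\le\rho+\varepsilon$. By Lemma 2.2, $g(p)\le g(p+h)$, so $f(p)\le f(p+h)+\varepsilon$. Hence (7) gives

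$$(c-\lambda)\|y-b\|\le\varepsilon.$$

As $\varepsilon\downarrow0$, the points $p$ therefore have a cluster point of the form $(a_0,y)\in C$, with $\|a_0-x\|\le\rho$. Again $d(x,F^{-1}(y))\le\rho$. □

## 3. Proof of Theorem 1.2

**Step 1.** *Proof of $\operatorname{reg}F(\bar x|\bar y)\le\alpha$, and of $\operatorname{reg}F(\bar x|\bar y)\le\beta$ when both spaces are finite dimensional.*

We may assume that the upper limit in question is finite. Take any $\lambda<c$ that both exceed it, use the norm (5), and put $\bar z=(\bar x,\bar y)$. Choose $r>0$ such that $\operatorname{gph}F\cap\mathbb B_{2r}(\bar z)$ is closed and the corresponding inner norms are less than $\lambda$ on this set.

If $|z-\bar z|<r$, then $d(z,\operatorname{gph}F)<r$ and $\mathbb B_r(z)\subset\mathbb B_{2r}(\bar z)$. Theorem 2.1 thus applies to every such $z$, and (6) gives (1) with $\kappa=c$. Since $c$ can be arbitrarily close to the upper limit, both bounds follow. In particular, (2) holds.

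**Step 2.** *Proof of (3) when $X$ is finite dimensional.*

By (2), it suffices to show that $\alpha\le\kappa$ whenever $\kappa$, $U$ and $V$ satisfy (1). Let $(x,y)\in\operatorname{gph}F\cap(U\times V)$ and $\|v\|\le1$. For small $t>0$,

$$d(x,F^{-1}(y+tv))\le\kappa\,d(y+tv,F(x))\le\kappa t.$$

Hence there is $u_t$ with $\|u_t\|\le\kappa+t$ and $(x+tu_t,\,y+tv)\in\operatorname{gph}F$. Since $\dim X<\infty$, the vectors $u_t$ converge to some $u$ along a sequence $t_n\downarrow0$. Then $\|u\|\le\kappa$ and $(u,v)\in T_{\operatorname{gph}F}(x,y)$. Thus $\|DF(x|y)^{-1}\|^-\le\kappa$ on $\operatorname{gph}F\cap(U\times V)$, and $\alpha\le\kappa$.

**Step 3.** *Proof of (4) when both spaces are finite dimensional.*

A cone is contained in its closed convex hull, so $\beta\le\alpha$. Steps 1 and 2 now give

$$\operatorname{reg}F(\bar x|\bar y)\le\beta\le\alpha=\operatorname{reg}F(\bar x|\bar y).\qquad\square$$

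## 4. An application and an example

Theorem 2.1 concerns a single point $z$, which need not lie on the graph, so it applies directly to mappings with a parameter. We recover [5, Theorem 2.1], together with a convexified version in finite dimensions.

**Theorem 4.1 (Implicit mapping theorem).** *Let $X$ and $Y$ be Banach spaces and $P$ a metric space. Let the graph of $G:P\times X\rightrightarrows Y$ be locally closed at $(\bar s,\bar x,0)\in\operatorname{gph}G$, and write $G_s=G(s,\cdot)$. Suppose that $s\mapsto d(0,G_s(\bar x))$ is upper semicontinuous at $\bar s$ and that*

$$\limsup_{\substack{(s,x,y)\to(\bar s,\bar x,0)\\(s,x,y)\in\operatorname{gph}G}}\|DG_s(x|y)^{-1}\|^-<c<\infty. \tag{8}$$

*Then, for all $(s,x)$ near $(\bar s,\bar x)$,*

$$d(x,G_s^{-1}(0))\le c\,d(0,G_s(x)).$$

*If $X$ and $Y$ are finite dimensional, $D$ may be replaced by $D^{\star\star}$ in (8).*

**Proof.** Take $\lambda$ strictly between the upper limit and $c$, and use the norm (5). There are $r>0$ and a neighborhood $W$ of $\bar s$ such that, for each $s\in W$, the set $\operatorname{gph}G_s\cap\mathbb B_{2r}(\bar x,0)$ is closed and the inner norms are less than $\lambda$ on it. By upper semicontinuity, we can shrink $W$ so that $c\,d(0,G_s(\bar x))<r/2$ for $s\in W$.

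Let $s\in W$ and $\|x-\bar x\|<r/2$. The point $z=(x,0)$ satisfies $\mathbb B_r(z)\subset\mathbb B_{2r}(\bar x,0)$ and

$$d(z,\operatorname{gph}G_s)\le\|x-\bar x\|+c\,d(0,G_s(\bar x))<r.$$

Theorem 2.1, applied to $G_s$ and $z$, gives the estimate. □

Finally, we explain why Theorem 2.1 has two cases. The convexified bound is false in general Banach spaces, even when $X=\mathbb R$. The example rests on the familiar fact that the norm of $\ell_1(\Gamma)$ is nowhere Gâteaux differentiable when $\Gamma$ is uncountable; see [13].

**Example 4.2.** Let $X=\mathbb R$ and $Y=\ell_1(\Gamma)$ with $\Gamma$ uncountable. Put $F(x)=\{y\mid\|y\|\ge1\}$ for all $x$, and let $\|\bar y\|=1$. The graph is closed. Since $F^{-1}(y)$ is empty for $\|y\|<1$, we have $\operatorname{reg}F(0|\bar y)=\infty$.

Given $(x,y)\in\operatorname{gph}F$ and $v\in Y$, choose $\gamma\in\Gamma$ outside the countable supports of $y$ and $v$. Let $e_\gamma$ be the corresponding unit vector, and put $v_\pm=v\pm\|v\|e_\gamma$. For all $t>0$,

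$$\|y+tv_\pm\|=\|y+tv\|+t\|v\|\ge\|y\|\ge1.$$

Both vectors $(0,v_\pm)$ are therefore tangent to the graph at $(x,y)$, and their midpoint $(0,v)$ belongs to $\operatorname{gph}D^{\star\star}F(x|y)$. Hence $\beta=0$, and (4) fails.

## References

[1] J.-P. Aubin: Contingent derivatives of set-valued maps and existence of solutions to nonlinear inclusions and differential inclusions, Adv. Math., Suppl. Stud. 7A (1981) 159–229.

[2] J.-P. Aubin, H. Frankowska: Set-Valued Analysis, Birkhäuser, Boston (1990).

[3] R. Cibulka, M. Fabian: On primal regularity estimates for set-valued mappings, J. Math. Anal. Appl. 438 (2016) 444–464.

[4] A. L. Dontchev, H. Frankowska: On derivative criteria for metric regularity, in: Computational and Analytical Mathematics, Springer Proc. Math. Stat. 50, Springer, New York (2013) 365–374.

[5] A. L. Dontchev, M. Quincampoix, N. Zlateva: Aubin criterion for metric regularity, J. Convex Analysis 13 (2006) 281–297.

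[6] A. L. Dontchev, R. T. Rockafellar: Implicit Functions and Solution Mappings, 2nd ed., Springer, New York (2014).

[7] I. Ekeland: On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[8] H. Frankowska: Some inverse mapping theorems, Ann. Inst. H. Poincaré, Anal. Non Linéaire 7 (1990) 183–234.

[9] A. D. Ioffe: Metric regularity. Theory and applications – a survey, arXiv:1505.07920 (2015).

[10] M. Ivanov, N. Zlateva: On characterizations of metric regularity of multi-valued maps, J. Convex Analysis 27 (2020) 381–388.

[11] B. Mordukhovich: Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions, Trans. Am. Math. Soc. 340 (1993) 1–35.

[12] C. H. J. Pang: Characterizing generalized derivatives of set-valued maps: extending the tangential and normal approaches, arXiv:1106.2338.

[13] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Mathematics 1364, Springer, Berlin (1993).
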